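# Closed-Loop Identification of Lipschitz Nonlinear Systems under Arbitrary Bounded Exogenous Noise with Polynomial Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear plant can be identified in closed loop without any model of the noise, by regressing its output on the external excitation. For nonlinear plants this regression is biased. We give an exact identity that removes the noise from the nonlinear problem. It requires a known controller, white Gaussian excitation of variance $\sigma^2$, and additive output noise independent of the excitation. The noise may be any deterministic sequence.

Suppose that the data consist of $N$ blocks of $T$ samples. On each block, let the noise have norm at most $B$, the controller have incremental gain $\gamma$, and the plant belong to a finite class $\mathcal M$ with incremental gain $L$. An estimator built on the identity recovers the response to small input perturbations with mean-square error $O\big(B^2(1+\gamma^2B^2/\sigma^2)\ln|\mathcal M|/N\big)$. If the closed loop has finite incremental gain, the output is recovered up to a noise-dependent offset on each block, with sample complexity polynomial in $T$ and $L$. No mixing, rank or signal-to-noise condition is used. For unstable plants $L$ grows exponentially with $T$, and we obtain a slower polynomial rate when the closed loops forget exponentially. A lower bound on short horizons shows that the factor $\gamma^2B^2/\sigma^2$ is necessary up to logarithms, even when the noise law is known. The guarantees are statistical, and we do not give an efficient algorithm.

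## 1 Introduction

When data are recorded under feedback, the measurement noise passes through the controller and reappears in the plant input. For linear systems the consequences are well understood [3, 4].

*Direct methods* regress the output on the input and need a correct noise model. *Indirect methods* regress the output on the external excitation and need none. With randomized excitation, linear plants can even be identified under arbitrary noise sequences [5, 6, 7]. Finite-sample closed-loop bounds that cover unstable linear plants appear in [8].

Meroi, Boroujeni, Massai and Ferrari-Trecate [1], building on [2], carry the indirect approach to nonlinear plants. Their Internal Controller Identification (ICI) parameterization describes the plants stabilized by an incrementally stable controller. The main statistical benefit of the linear theory is lost, however. As they point out, their criterion has a bias of second order in the noise, and they obtain consistency only in the linear case. Their PAC-Bayesian bound concerns the prediction loss, not the distance to the plant.

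Other nonlinear results restrict the noise or are local. The instrumental-variable method of [9] is consistent near the true parameter under a rank condition, and its authors leave global consistency open. The finite-sample bounds of [10, 11] assume noise that is independent over time. Adversarial disturbances are allowed in [12], provided that they are sparse.

Two general statistical tools also apply, each at a cost. Nonparametric instrumental regression [13, 14] controls the error after projection on the instrument, and undoing the projection is ill posed. Inverse probability weighting [15] can emulate an open-loop experiment, but its variance grows exponentially with the horizon.

We ask whether nonlinear plants, like linear ones, can be identified under arbitrary noise at a cost polynomial in the horizon.

**Contributions.** We answer affirmatively for plants of finite incremental gain, under a known controller of finite incremental gain, Gaussian excitation, and bounded additive output noise independent of the current excitation.

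(i) For two models we construct a statistic whose mean is zero if the second is the plant, and is exactly twice a mean-square discrepancy between them if the first is the plant. This holds for every noise sequence (Theorem 1).

(ii) We derive an estimator whose error on input-output increments decays as $1/N$, from one record or from separate experiments. The bound allows misspecification and occasional large noise (Theorem 2).

(iii) When the closed loop has finite incremental gain, we bound the output error up to a blockwise offset. For independent experiments with centered noise that satisfies a Poincaré inequality, we bound the full output error (Proposition 1). Corollaries cover exponentially forgetting closed loops around unstable plants, and parametric classes.

(iv) We show that the dependence on the number of experiments, the class size, the noise level and the feedback gain is optimal up to logarithms, on horizons logarithmic in the noise-to-excitation ratio (Theorem 3). We do not claim optimality in $T$ or $L$.

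Several ingredients are standard. The zero-mean half of Theorem 1 is a finite-difference Stein identity [16], and Lemma 1 is the discrete Girsanov formula. The estimator combines e-values [17] with estimation by pairwise tests [18]. To our knowledge, the other half of Theorem 1 and the construction in Theorem 3 are new.

### 1.1 Notation

Finite sequences are identified with vectors, and $\|\cdot\|$ is the Euclidean norm. All maps are Borel. A map is *causal* if its output at time $t$ depends only on inputs up to $t$, and *strictly causal* if it depends only on inputs before $t$. Its *incremental gain* is its Lipschitz constant. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$. The letter $C$ denotes absolute constants.

## 2 Problem formulation

### 2.1 Closed-loop system dynamics

As in [1], a strictly causal plant $G$ and a known causal controller $K$ form the loop

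$$
\mathrm{CL}[G,K]:\qquad y=G(u)+v,\qquad u=K(y)+r, \tag{1}
$$

where $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$, and the $r_t$ are i.i.d. $\mathcal N(0,\sigma^2I)$.

The record is cut into $N$ blocks of length $T$, denoted $u^n,y^n,r^n,v^n$. For an operator $F$, let $F^n$ map the input on block $n$ to the output on block $n$, with earlier inputs frozen at their recorded values. *Separate experiments* are the special case in which all operators are reset at the start of each block. We put $m=Td_u$ and write $\varphi$ for the $\mathcal N(0,\sigma^2I)$ density on $\mathbb R^m$.

**Assumption 1.** For each $n$, the block $r^n$ is independent of $(v^1,\dots,v^n,r^1,\dots,r^{n-1})$.

The noise may thus be colored, biased, deterministic, or chosen by an adversary who has seen the earlier blocks.

Let $\mathcal M$ be a countable class of strictly causal models, with a prior probability $\mathcal P(F)>0$ on each. Our estimate belongs to $\mathcal M$. If $\mathcal M$ consists of ICI models, it therefore inherits the stability certificate of [1, Theorem 1].

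**Assumption 2.** For every $n$ and every past, $K^n$ has incremental gain at most $\gamma$. The maps $G^n$ and $F^n$, $F\in\mathcal M$, have incremental gain at most $L$.

**Example 1 (Least squares is inconsistent).** Let $y_0=v_0\sim\mathcal N(0,R^2)$, $u_0=\gamma y_0+r_0$ and $y_1=\theta\sin u_0+v_0$. Then $\mathbb E[y_1\mid r]=\theta e^{-\gamma^2R^2/2}\sin r_0$. The indirect ICI estimate, which fits $\hat\theta\sin r_0$, tends to $\theta e^{-\gamma^2R^2/2}$. The direct estimate is also biased, since $\mathbb E[v_0\sin u_0]\ne0$.

### 2.2 Identification objective

The pairs $(G,v)$ and $(G+c,v-c)$ produce the same data for any fixed sequence $c$. Without further assumptions on the noise, an error measure must therefore ignore offsets.

Let $d^1,\dots,d^N\in\mathbb R^m$ be i.i.d. *probes*, independent of $(r,v)$. They are used only to evaluate models and are never applied to the plant. Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on $(r^j,v^j,d^j)_{j<n}$. For a model $H$ and $\Delta=H-G$, define the *incremental error* and the *centered output error*

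$$
D(H)=\frac1N\sum_{n=1}^N D_n(H),\qquad D_n(H)=\mathbb E_n\|\Delta^n(u^n+d^n)-\Delta^n(u^n)\|^2, \tag{2}
$$

$$
\mathcal E(H)=\frac1N\sum_{n=1}^N\mathbb E_n\big\|\Delta^n(u^n)-\mathbb E_n[\Delta^n(u^n)\mid v^n]\big\|^2. \tag{3}
$$

Both are computed for fixed $H$ and then evaluated at the estimate. For i.i.d. separate experiments, they are expectations over a fresh experiment. The offset removed in (3) may depend on the past and on $v^n$. If the plant, model and controller are linear, $\mathcal E$ is the error on the part of the input caused by $r^n$, as in the classical theory.

Two difficulties stand in the way.

**(C1) No likelihood.** The noise has no known law.

**(C2) Exponential weights.** For $G=0$ and $K(y)=\gamma y$, the weight $\varphi(u)/\varphi(u-\gamma y)$ that removes the feedback has second moment $e^{\gamma^2\|v\|^2/\sigma^2}$. For persistent noise this is exponential in $T$.

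## 3 A noise-cancelling identity

In this section we fix one block, its past, its noise $v$ and a probe $d$, and we drop the index $n$.

### 3.1 Comparing two models

Consider a *candidate* $H$ and a *challenger* $F$. For $z=(u,y)$ define

$$
w(z)=\varphi(u-K(y)),\qquad x(z)=y-F(u),\qquad b(u)=(H-F)(u+d)-(H-F)(u).
$$

The points

$$
z^{\pm}=\big(u\pm d,\;y+H(u\pm d)-H(u)\big)
$$

are the data that the candidate predicts for the inputs $u\pm d$ under the same noise. Note that $(z^-)^+=z$. Set

$$
\alpha(z)=\frac{w(u,y+b(u))}{w(z)},\qquad \beta(z)=\frac{w(z)}{w(z^+)},\qquad a=\|x+b\|^2-\alpha\|x\|^2,
$$

$$
A_{F,H}(z)=a(z)-\beta(z^-)\,a(z^-). \tag{4}
$$

This statistic uses only the data, the controller and the two models.

**Theorem 1.** *Let $F,H$ be strictly causal, let $K$ be causal, and let $v,d$ be any fixed sequences. Expectations are over the excitation.*

**T.1** *(Candidate true.) If the plant is $H$, then $\mathbb E[f(z)-\beta(z^-)f(z^-)]=0$ whenever $f(z)$ is integrable. In particular, $\mathbb EA_{F,H}=0$ if $a(z)$ is integrable.*

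**T.2** *(Challenger true.) If the plant is $F$ and $\mathbb E\|b(u)\|^2<\infty$, then*

$$
\mathbb EA_{F,H}=2\,\mathbb E\|b(u)\|^2. \tag{5}
$$

**Corollary 1.** *Let Assumption 2 hold with $G\in\mathcal M$. Let $d$ be bounded and random, with a density that is positive near zero. For every fixed $v$, the criterion $J(H)=\sup_{F\in\mathcal M}\mathbb EA_{F,H}$ is minimized over $\mathcal M$ by $G$. Every minimizer differs from $G$ on the block by a constant.*

**Proof of Theorem 1.** We begin with a change-of-measure lemma.

**Lemma 1.** *If $f:\mathbb R^m\to\mathbb R^m$ is strictly causal, then $p_f(u)=\varphi(u-f(u))$ is a probability density. Let $\xi$ be strictly causal with $\|\xi\|\le\tau\sigma$ everywhere, and put $\Lambda=p_{f+\xi}/p_f$. Under $p_f$, for $\ell\ge\tau^2/2$,*

$$
\mathbb E[\Lambda-1-\ln\Lambda]=\frac{\mathbb E\|\xi\|^2}{2\sigma^2},\qquad
\mathbb P(|\ln\Lambda|>\ell)\le2\exp\Big(-\frac{(\ell-\tau^2/2)^2}{2\tau^2}\Big). \tag{6}
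$$

To prove the lemma, note that $p_f$ is the density of the recursion $u_t=f_t(u_{0:t-1})+r_t$. Hence $\mathbb E\Lambda=1$. We have

$$
\ln\Lambda=\frac{\langle r,\xi\rangle}{\sigma^2}-\frac{\|\xi\|^2}{2\sigma^2},
$$

and $\xi_t$ depends only on $r_{0:t-1}$. This gives the equality in (6). Applying $\mathbb E\Lambda=1$ to $c\xi$ gives $\mathbb Ee^{c\langle r,\xi\rangle/\sigma^2}\le e^{c^2\tau^2/2}$ for all real $c$. Chernoff's bound then gives the inequality.

For T.1, the data are $z(u)=(u,H(u)+v)$, and $u$ has density $p(u)=w(z(u))$. Since $z(u)^-=z(u-d)$, we have $\beta(z^-)=p(u-d)/p(u)$. Therefore

$$
\mathbb E[\beta(z^-)f(z^-)]=\int f(z(u-d))\,p(u-d)\,du=\mathbb Ef(z).
$$

For T.2, the data are $z(u)=(u,F(u)+v)$, and again $u$ has density $p(u)=w(z(u))$. Put

$$
p_\pm(u)=w\big(u,F(u)+v\pm b(u)\big),\qquad p_d(u)=p(u+d),
$$

$$
\Psi_\pm=\|v\pm b\|^2\,p-\|v\|^2\,p_\pm. \tag{7}
$$

The map $b$ is strictly causal, so $p_+$ and $p_-$ are probability densities by Lemma 1.

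At $z(u)$ we have $x=v$ and $\alpha=p_+/p$. Hence $\mathbb Ea(z)=\int\Psi_+$.

For the second term of (4), write the input as $u+d$. The definition of $b$ gives

$$
z(u+d)^-=\big(u,\;F(u)+v-b(u)\big).
$$

At this point,

$$
x=v-b(u),\qquad \alpha=\frac{p(u)}{p_-(u)},\qquad \beta=\frac{p_-(u)}{p_d(u)}, \tag{8}
$$

so $-\beta a=\Psi_-(u)/p_d(u)$. Integrating against $p_d$ gives $-\mathbb E[\beta(z^-)a(z^-)]=\int\Psi_-$. By the parallelogram law,

$$
\mathbb EA_{F,H}=\int(\Psi_++\Psi_-)=\mathbb E\big[\|v+b\|^2+\|v-b\|^2\big]-2\|v\|^2=2\,\mathbb E\|b\|^2.\qquad\square
$$

**Proof of Corollary 1.** On a finite block, $u$ and $x$ are Lipschitz functions of $r$. The map $b$ is bounded, so $\alpha$ has all moments by the proof of Lemma 1. Thus $a$ is integrable, uniformly in $d$, and T.1 gives $J(G)=0$.

Taking $F=G$ in T.2 gives $J(H)\ge2\,\mathbb E\|\Delta(u+d)-\Delta(u)\|^2$, where $\Delta=H-G$. The density of $u$ is positive everywhere and $\Delta$ is continuous. If the right side vanishes, $\Delta$ is locally constant, hence constant. $\square$

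**Remark 1 (Why the noise cancels).** Feedback bias comes from the cross term $\langle v,b(u)\rangle$. Statistic (4) pairs the discrepancy $b$ with its reflection $-b$, so the cross terms cancel pointwise. The likelihood ratios involved shift the excitation by amounts of order $\|d\|$, however large $v$ is. This avoids (C2).

### 3.2 A bounded version

Fix a noise level $B>0$ and define

$$
V=B^2\Big(1+\frac{\gamma^2B^2}{\sigma^2}\Big),\qquad \lambda=\frac1{240V},\qquad
s=\min\Big\{\frac B{2L},\ \frac{\sigma}{8(1+2\gamma L)\sqrt{\ln(eN)}}\Big\}. \tag{9}
$$

Let $g(x)=\min\{\|x\|^2,4B^2\}$ and $\chi(t)=\min\{1,\max\{0,4-2t\}\}$. Thus $\chi=1$ for $t\le3/2$ and $\chi=0$ for $t\ge2$. Set

$$
\tilde a=\big(g(x+b)-\alpha g(x)\big)\chi(\alpha)\chi(\beta),\qquad
\tilde A=\tilde a(z)-\beta(z^-)\tilde a(z^-),\qquad W(F,H)=1+\lambda\tilde A. \tag{10}
$$

Then $|\tilde a|\le8B^2$, $|\tilde A|\le24B^2$ and $|W-1|\le1/10$.

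**Lemma 2.** *Let $F,H$ have incremental gain at most $L$, and let $K$ have incremental gain at most $\gamma$. If the plant is $F$ and $\|d\|\le s$, then*

$$
\mathbb E\,\frac1{W(F,H)}\le1-\lambda\,\mathbb E\|b\|^2+\frac1{10N}+\frac18\,\mathbf 1\{\|v\|>B\}. \tag{11}
$$

**Proof.** Put $D=\mathbb E\|b\|^2$, and note that $\|b\|\le2Ls\le B$. If $\|v\|>B$, then (11) follows from $1/W\le10/9$ and $\lambda D\le1/240$.

Now let $\|v\|\le B$. The truncation in $g$ is then inactive at $v$ and $v\pm b$. Keep the notation (7), put $p_H(u)=w(z(u)^+)$, and define

$$
\chi_+=\chi(p_+/p)\,\chi(p/p_H),\qquad \chi_-=\chi(p/p_-)\,\chi(p_-/p_d).
$$

By the proof of T.2, the term $\tilde a(z)$ equals $\chi_+\Psi_+/p$ at input $u$. By (8), the term $-\beta(z^-)\tilde a(z^-)$ equals $(\chi_-\Psi_-/p_d)(u)$ at input $u+d$.

*Mean.* Each of $p_+,p_-,p_d,p_H$ arises from $p$ by a strictly causal shift as in Lemma 1. Its norm is at most $(1+2\gamma L)s\le\tau\sigma$, where $\tau=1/(8\sqrt{\ln(eN)})$. Take $\ell=\frac12\ln\frac32$. Since $\tau\le1/8$, we have $(\ell-\tau^2/2)^2/2\ge1/64$.

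By (6), the four ratios of these densities to $p$ lie in $[e^{-\ell},e^\ell]$, except on a set of $p$-probability at most $8/(eN)\le3/N$. Off that set, $\chi_+=\chi_-=1$. Since $\Psi_\pm\le4B^2p$,

$$
\mathbb E\tilde A=2D-\sum_\pm\int(1-\chi_\pm)\Psi_\pm\ \ge\ 2D-\frac{24B^2}N. \tag{12}
$$

*Second moment.* From $\big|\|v\pm b\|^2-\|v\|^2\big|\le3B\|b\|$ we get

$$
\Psi_\pm^2\le18B^2\|b\|^2p^2+2B^4(p-p_\pm)^2.
$$

For $t>0$, we have $t-1-\ln t=\int_1^t(1-1/c)\,dc\ge(t-1)^2/(2\max\{1,t\})$. The shift from $p$ to $p_\pm$ has norm at most $\gamma\|b\|$. The equality in (6) therefore gives

$$
\int\frac{\Psi_\pm^2}{\max\{p,p_\pm\}}\le18B^2D+\frac{2B^4\gamma^2}{\sigma^2}D\le18VD.
$$

Where $\chi_+>0$, we have $\max\{p,p_+\}\le2p$. Where $\chi_->0$, we have $\max\{p,p_-\}\le4p_d$. Hence

$$
\mathbb E\tilde A^2\le2\int\frac{\chi_+^2\Psi_+^2}{p}+2\int\frac{\chi_-^2\Psi_-^2}{p_d}\le216\,VD. \tag{13}
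$$

Finally, $1/(1+t)\le1-t+\frac{10}9t^2$ for $|t|\le1/10$. Insert (12) and (13), and use $\frac{10}9\cdot216\lambda V=1$ and $24\lambda B^2\le1/10$. $\square$

## 4 Finite-sample identification

### 4.1 The estimator

Draw probes with $\|d^n\|\le s$, and let $W_n(F,H)$ be (10) computed on block $n$. Define

$$
Z(H)=\sum_{F\in\mathcal M}\mathcal P(F)\prod_{n=1}^NW_n(F,H),\qquad
\hat G\in\arg\min_{H\in\mathcal M}\frac{Z(H)}{\mathcal P(H)}. \tag{14}
$$

The minimum is attained, because $Z\ge0.9^N$ and only finitely many models have prior mass above any positive level.

To allow large noise and misspecification, put $q=\frac1N\sum_n\mathbb P_n(\|v^n\|>B)$ and

$$
\varepsilon(F)=\frac1{NB}\sum_{n=1}^N\Big(1+\frac{\|r^n\|}\sigma\Big)\max_{u\in\{u^n,\,u^n\pm d^n\}}\|F^n(u)-G^n(u)\|.
$$

**Theorem 2.** *Let Assumption 1 hold and let $\delta\in(0,1)$.*

**T.3** *(Coverage.) The set $\{H:Z(H)<1/\delta\}$ contains $G$ with probability at least $1-\delta$.*

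**T.4** *(Accuracy.) Let Assumption 2 also hold. With probability at least $1-\delta$, for all $G^\circ\in\mathcal M$,*

$$
D(\hat G)\le B^2\Big(1+\frac{\gamma^2B^2}{\sigma^2}\Big)\Big[\frac{520}N\ln\frac2{\delta\,\mathcal P(G^\circ)}+30q+C\,\varepsilon(G^\circ)\Big]. \tag{15}
$$

*If $G\in\mathcal M$ and $\|v^n\|\le B$ for all $n$, the last two terms vanish for $G^\circ=G$.*

**Proof.** Given the past, $v^n$ and $d^n$, the block $r^n$ has density $\varphi$. By T.1 with $f=\tilde a$, we have $\mathbb E_nW_n(F,G)=1$. So $\mathbb EZ(G)=1$, and Markov's inequality proves T.3.

For T.4, average (11) over $v^n$ and $d^n$ and use $1+t\le e^t$:

$$
\mathbb E_n\frac1{W_n(G,H)}\le\exp\Big(-\lambda D_n(H)+\frac1{10N}+\frac18\mathbb P_n(\|v^n\|>B)\Big).
$$

The exponent is determined by the past. By iterated conditioning,

$$
Y(H)=\exp\Big(\lambda ND(H)-\frac1{10}-\frac{Nq}8\Big)\prod_nW_n(G,H)^{-1}
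$$

has mean at most one. With probability at least $1-\delta$, we thus have both $Z(G)\le2/\delta$ and $\sum_H\mathcal P(H)Y(H)\le2/\delta$. On this event,

$$
\lambda ND(\hat G)\le\ln\prod_nW_n(G,\hat G)+\ln\frac2{\delta\mathcal P(\hat G)}+\frac1{10}+\frac{Nq}8. \tag{16}
$$

We claim that replacing $G$ by $G^\circ$ in either argument of $W_n$ changes $\sum_n\ln W_n$ by at most $\eta=CN\varepsilon(G^\circ)$, when the other argument is in $\mathcal M$. Let $\varepsilon_n$ be the maximum in the $n$th term of $\varepsilon(G^\circ)$.

The functions $t\mapsto\chi(e^t)$ and $t\mapsto e^t\chi(e^t)$ are bounded and Lipschitz. So $\tilde a$ and $\beta\tilde a$ are $CB$-Lipschitz in $(x,x+b)$ and $CB^2$-Lipschitz in $(\ln\alpha,\ln\beta)$. The models enter $\tilde A$ only through their values at $u^n$ and $u^n\pm d^n$. Hence $x$ and $x+b$ change by at most $C\varepsilon_n$.

At each point $(u',y')$ where $w$ is evaluated, $y'$ changes by at most $2\varepsilon_n$. Both before and after the replacement,

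$$
\|u'-K^n(y')\|\le\|r^n\|+(1+2\gamma L)s\le\|r^n\|+\sigma.
$$

So $\ln w$ changes by at most $2\gamma\varepsilon_n(\|r^n\|+\sigma)/\sigma^2$. Since $W_n\ge0.9$, the change in $\ln W_n$ is at most

$$
C\lambda B\,\varepsilon_n\Big(1+\frac{\gamma B}\sigma\Big)\Big(1+\frac{\|r^n\|}\sigma\Big)\le\frac{C\varepsilon_n}B\Big(1+\frac{\|r^n\|}\sigma\Big).
$$

Summing over $n$ proves the claim.

The claim and the definition of $\hat G$ give

$$
\frac{\prod_nW_n(G,\hat G)}{\mathcal P(\hat G)}\le\frac{e^\eta Z(\hat G)}{\mathcal P(G^\circ)\mathcal P(\hat G)}\le\frac{e^\eta Z(G^\circ)}{\mathcal P(G^\circ)^2}\le\frac{e^{2\eta}Z(G)}{\mathcal P(G^\circ)^2}.
$$

Substituting in (16),

$$
\lambda ND(\hat G)\le2\ln\frac2{\delta\mathcal P(G^\circ)}+\frac1{10}+\frac{Nq}8+2\eta.
$$

Multiplying by $240V/N$ and using $24\le40\ln2$ gives (15). $\square$

### 4.2 From increments to outputs

From now on the probe has i.i.d. coordinates with density $s_0^{-1}\cos^2(\pi t/(2s_0))$ on $[-s_0,s_0]$, where $s_0=s/\sqrt m$.

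**Assumption 3.** For every $n$, every past and every $v^n$, the closed-loop map $r^n\mapsto u^n$ has incremental gain at most $\Gamma$.

A random vector $X$ has *Poincaré constant* $c$ if $\operatorname{Var}f(X)\le c\,\mathbb E|\nabla f|^2(X)$ for all real Lipschitz $f$, where $|\nabla f|$ is the local Lipschitz constant. A Gaussian vector with covariance at most $cI$ has constant $c$. The inequality passes to Lipschitz images and tensorizes over independent vectors [19].

**Proposition 1.** *Under Assumptions 1–3, every $H\in\mathcal M$ satisfies the following.*

*(a) For arbitrary noise,*

$$
\mathcal E(H)\le\Big(1+\frac{\pi^2m\,\Gamma^2\sigma^2}{s^2}\Big)D(H).
$$

*(b) Consider separate experiments whose noise blocks are i.i.d., independent of $r$, centered, and have Poincaré constant $c_v$. Let $\hat c$ be the average of $y-H(u)$ over $N$ further experiments. For an independent test input $u$,*

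$$
\mathbb E\|H(u)+\hat c-G(u)\|^2\le3\Big(1+\frac{\pi^2m\,\Gamma^2(\sigma^2+\gamma^2c_v)}{s^2}\Big)D(H)+\frac{2\,\mathbb E\|v^1\|^2}N.
$$

**Proof.** We first show that if $u$ has Poincaré constant $c$ and $\Delta$ is Lipschitz, then

$$
\operatorname{Var}\Delta(u)\le(1+\pi^2c/s_0^2)\,\mathbb E\|\Delta(u+d)-\Delta(u)\|^2. \tag{17}
$$

It suffices to treat scalar $\Delta$. Let $\bar\Delta(u)=\mathbb E_d\Delta(u+d)$. Integration by parts gives $\partial_i\bar\Delta(u)=-\mathbb E_d[\Delta(u+d)\zeta_i]$, where $\zeta_i$ is the logarithmic derivative of the density of $d_i$. The $\zeta_i$ are centered and orthogonal, with variance $\pi^2/s_0^2$. Bessel's inequality gives $\|\nabla\bar\Delta\|^2\le(\pi^2/s_0^2)\operatorname{Var}_d\Delta(u+d)$. Therefore

$$
\sqrt{\operatorname{Var}\Delta}\le\frac{\pi\sqrt c}{s_0}\sqrt{\mathbb E\operatorname{Var}_d\Delta(u+d)}+\sqrt{\mathbb E(\bar\Delta-\Delta)^2}.
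$$

The two expectations on the right sum to $\mathbb E(\Delta(u+d)-\Delta(u))^2$. Cauchy–Schwarz now gives (17).

Given the past and $v^n$, the input $u^n$ has Poincaré constant $\Gamma^2\sigma^2$. This proves (a).

For (b), let $u'$ be the input produced by $(r,v')$. The same input is produced by $(r',v)$, where

$$
r'=r+K(G(u')+v')-K(G(u')+v).
$$

So the input is $\gamma\Gamma$-Lipschitz in $v$. By tensorization it has Poincaré constant $\Gamma^2(\sigma^2+\gamma^2c_v)$, and (17) bounds $\operatorname{Var}\Delta$ for $\Delta=H-G$.

The variable $\hat c$ averages $N$ independent copies of $v-\Delta(u)$, whose mean is $-\mathbb E\Delta$. Hence the left side of (b) is at most $\operatorname{Var}\Delta+2(\mathbb E\|v^1\|^2+\operatorname{Var}\Delta)/N$. $\square$

**Corollary 2 (Polynomial sample complexity).** *Let Assumptions 1–3 hold, let $\mathcal M$ be finite and contain $G$, and let $\|v_t\|\le\sigma_v$ for all $t$. Use the uniform prior and $B=\sigma_v\sqrt T$. With probability at least $1-\delta$,*

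$$
\frac{\mathcal E(\hat G)}T\le C_1\,\frac{(1+L)^2\,T^2\,\ln(eN)\,\ln(2|\mathcal M|/\delta)}N,
$$

*where $C_1$ depends only on $\sigma,\sigma_v,\gamma,\Gamma,d_u$.*

**Proof.** By (9), $V=O(T^2)$ and $m/s^2=O((1+L)^2T\ln(eN))$. Combine T.4 with Proposition 1(a). $\square$

### 4.3 Unstable plants and closed-loop behavior

An ICI model is defined by $\hat y=S(\hat u-K(\hat y))$ with $S$ strictly causal. If $S$ has incremental gain $L_S$, induction on time shows that the model has block gain at most $L_S(1+\gamma L_S)^T$. So Assumption 2 admits unstable models, but $L$ is then exponential in $T$. We compensate by using short blocks.

Let $r'$ be the excitation with the first sample of block $n$ redrawn independently. Let $y'_n$ be the entire output of $\mathrm{CL}[G,K]$ driven by $(r',v)$. A model $H$ predicts it by the output $\hat y'_n$ of $\mathrm{CL}[H,K]$ driven by $(r',\,y-H(u))$. Define

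$$
\mathcal R(H)=\frac1N\sum_n\mathbb E_n\|\hat y'_n-y'_n\|^2.
$$

This is the error in the closed-loop impulse response along the recorded trajectory, over all lags.

**Corollary 3.** *Let Assumption 1 hold, let $\mathcal M$ be finite and contain $G$, and let $\|v_t\|\le\sigma_v$ for all $t$. Let Assumption 2 hold for every $T$ with $L=L_0\mu^T$, where $\mu\ge1$. Suppose that there are $\Gamma$ and $\rho\in(0,1)$ such that every loop $\mathrm{CL}[H,K]$, $H\in\mathcal M$, has these properties:*

- *its incremental gains from $r$ to $u$ and from $v$ to $y$ are at most $\Gamma$;*
- *changing one sample $r_t$ by $e$ changes $(y_{t+j},y_{t+j+1},\dots)$ by at most $\Gamma\rho^j\|e\|$, for all $j\ge0$.*

*For $N\ge2$, take $T=\lceil\ln N/(2\ln(\mu/\rho))\rceil$ and the estimator of Corollary 2. With probability at least $1-\delta$,*

$$
\mathcal R(\hat G)\le C_2\,N^{-\nu}\ln^4(eN)\ln\frac{2|\mathcal M|}\delta,\qquad \nu=\frac{\ln(1/\rho)}{\ln(\mu/\rho)},
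$$

*where $C_2$ depends only on $\sigma,\sigma_v,\gamma,\Gamma,d_u,L_0,\mu,\rho$.*

**Proof.** Driven by $(r,\,y-H(u))$, the loop $\mathrm{CL}[H,K]$ reproduces $y$. So $y'_n$ and $\hat y'_n$ both equal $y$ before block $n$. After the block, both are within $\Gamma\rho^T\|r'-r\|$ of $y$.

Let $u'$ be the input that accompanies $y'_n$, and let $\Delta=H-G$. Then $y'_n$ and $\hat y'_n$ are outputs of $\mathrm{CL}[H,K]$ under the same excitation $r'$, with noises $v-\Delta(u')$ and $v-\Delta(u)$. By causality, they differ on block $n$ by at most $\Gamma\|\Delta^n(u'^n)-\Delta^n(u^n)\|$. Given the past and $v^n$, the blocks $u'^n$ and $u^n$ have the same law. Hence

$$
\mathcal R(H)\le4\Gamma^2\mathcal E(H)+8\Gamma^2\sigma^2d_u\,\rho^{2T}.
$$

Apply Corollary 2, using $\rho^{2T}\le N^{-\nu}$ and $\mu^{2T}\le\mu^2N^{1-\nu}$. $\square$

The exponent $\nu$ does not depend on the noise level, and it equals one when $\mu=1$. For a linear controller of finite gain, the ICI loop is $y=S(r+Kv)+v$. The closed-loop hypotheses then hold whenever the operators $S$ have uniformly bounded incremental gain and forget their inputs at a uniform exponential rate.

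### 4.4 Parametric model classes

Continuous families, such as recurrent networks with bounded weights [20], are handled through the misspecification term in (15).

**Corollary 4.** *Consider separate experiments under Assumption 1. Let $\{G^\theta:\theta\in\mathbb R^{d_\theta},\ \|\theta\|\le1\}$ contain $G$ and satisfy Assumption 2. Suppose that, for all $\theta,\theta',u$ and $n$,*

$$
\|G^\theta(u)-G^{\theta'}(u)\|\le L_\Theta\|\theta-\theta'\|(1+\|u\|),\qquad \mathbb E(1+s+\|u^n\|)^2\le U^2.
$$

*Let $\mathcal M$ be a minimal $h$-net of parameters, with the uniform prior and $h=\delta B/(NL_\Theta U(1+\sqrt m))$. With probability at least $1-2\delta$,*

$$
D(\hat G)\le CV\Big[\frac{d_\theta\ln(1+2/h)+\ln(2/\delta)}N+q\Big].
$$

**Proof.** The net has at most $(1+2/h)^{d_\theta}$ points. For the point $G^\circ$ nearest to $G$, Cauchy–Schwarz gives $\mathbb E\varepsilon(G^\circ)\le hL_\Theta U(1+\sqrt m)/B=\delta/N$. So $\varepsilon(G^\circ)\le1/N$ with probability at least $1-\delta$. Apply T.4. $\square$

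**Remark 2 (Long records of unstable plants).** The term $\varepsilon(G^\circ)$ compares open-loop simulations. For an unstable plant it can grow exponentially with the time since the last reset. This is why Corollary 3 assumes $G\in\mathcal M$ and Corollary 4 uses separate experiments.

## 5 The cost of feedback

For a linear plant with $K(y)=\gamma y$ and $\gamma L\le1/2$, the indirect problem is an open-loop regression. Its disturbance $(I-\gamma G)^{-1}v$ has norm at most $2\|v\|$, whatever the value of $\gamma$. One might therefore expect the factor $\gamma^2B^2/\sigma^2$ in (15) to be removable. For nonlinear plants it is not.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $\gamma,\sigma,R>0$ satisfy $k=\gamma R/\sigma\ge2$. Let $M\ge16$, $T=2+\lceil3\ln k\rceil$ and $N\ge(k\ln M)^{C_0}$. Then there exist*

- *$M$ scalar plants, stabilized by $K(y)=\gamma y$, that satisfy Assumptions 2 and 3 with $L=1/(2\gamma)$ and $\Gamma=2$, and*
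- *a noise law with $|v_t|\le R(1+|\zeta_t|)$, where the $\zeta_t$ are i.i.d. standard Gaussian,*

*such that every estimator $\tilde G$ based on $N$ i.i.d. experiments, even one that knows the noise law, satisfies*

$$
\mathcal E(\tilde G)\ge\frac1{1200}\cdot\frac{\gamma^2R^4}{\sigma^2}\cdot\frac{\ln M}N \tag{18}
$$

*with probability at least $1/2$ under one of the plants.*

On these instances, $B=R(2\sqrt T+\sqrt{2\ln N})$ gives $q\le1/N$. For fixed $\delta$, T.4 and Proposition 1(a) then match (18) up to a factor $O(\ln^4N)$.

**Proof.** The noise will follow a recursion that amplifies perturbations. The plant injects a small signal and propagates it as the recursion would, so that its response resembles noise.

*Construction.* Let $f(x)=R\sin(2x/R)$, so that $|f'|\le2$ and $|f''|\le4/R$. Put $v_0=0$ and $v_t=f(v_{t-1})+R\zeta_t$. Define

$$
\Pi_t(u)=\prod_{j=1}^{t-1}f'(u_j/\gamma)\quad(1\le t<T),\qquad \Pi_t=0\ \text{otherwise}.
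$$

Let $P_0$ be the law of one experiment with the zero plant, and let $Q=\mathbb E_0\|\Pi\|^2$. Under $P_0$, the variable $2u_j/(\gamma R)$, $j\ge1$, is Gaussian with variance at least $4$ given the past. So the conditional mean of $f'(u_j/\gamma)^2$ is at least $2-2e^{-8}\ge1.99$. Hence

$$
Q\ge1.99^{T-2}\ge k^2,\qquad \|\Pi\|\le2^T\le8k^3.
$$

Let $J=\lceil8\ln M\rceil$. By Hoeffding's inequality, a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}$ of $\{\pm1\}^J$. Greedy selection thus gives $M$ sign vectors $\omega$ at pairwise distance at least $J/4$. With $\Phi$ the standard Gaussian distribution function, set

$$
G^\omega(u)=\psi_\omega(u_0)\,\Pi(u),\qquad
\psi_\omega(u_0)=a_0\sqrt{\frac2J}\sum_{j=1}^J\omega_j\cos\big(\pi j\,\Phi(u_0/\sigma)\big),\qquad
a_0^2=\frac{R^2k^2\ln M}{148\,QN}.
$$

Under every plant, $u_0=r_0$. So $\psi_\omega$ is centered, $\mathbb E\psi_\omega^2=a_0^2$, and $\mathbb E(\psi_\omega-\psi_{\omega'})^2\ge a_0^2$ for $\omega\ne\omega'$. Each $G^\omega$ has bounded output supported on finitely many times, so $K$ stabilizes it.

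We have $\|G^\omega\|\le\bar G:=a_0\sqrt{2J}\,2^T$. The incremental gain of $G^\omega$ is at most $Ca_0J^{3/2}T2^T/\sigma$. Also $\gamma a_0/\sigma\le k\sqrt{\ln M/N}$. For large enough $C_0$, the gain is therefore at most $1/(2\gamma)$, which gives $\Gamma=2$, and

$$
\tau:=\gamma\bar G/\sigma\le1,\qquad \tau\bar G^2\le a_0^2Q/32. \tag{19}
$$

By (6) and Pinsker's inequality, for each $v$ the input laws under $G^\omega$ and under the zero plant differ by at most $\tau/2$ in total variation. Under $P_0$, the variable $u_0$ is independent of $(v,\Pi)$. It follows that

$$
\mathbb E_\omega\|G^\omega(u)\|^2\le a_0^2Q+\tau\bar G^2\le2a_0^2Q.
$$

*Information.* Let $P_\omega$ be the law of one experiment with plant $G^\omega$, and write $G_t=G^\omega_t(u)$. The conditional law of $u_t$ given $y_t$ and the past is the same under $P_\omega$ and $P_0$. For $t\ge1$, the conditional laws of $y_t$ given the past are Gaussian with variance $R^2$. Their means differ by

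$$
e_t=G_t+f(y_{t-1}-G_{t-1})-f(y_{t-1}).
$$

Here $e_1=\psi_\omega(u_0)$. For $2\le t<T$ we have $G_t=f'(y_{t-1}+r_{t-1}/\gamma)\,G_{t-1}$. Taylor's formula and $|G_{t-1}|\le\sigma/\gamma$ give

$$
|e_t|\le\frac4{\gamma R}\Big(|r_{t-1}|+\frac\sigma2\Big)|G_{t-1}|.
$$

Since $r_{t-1}$ is independent of $G_{t-1}$, we obtain $\mathbb E_\omega e_t^2\le36\,\mathbb E_\omega G_{t-1}^2/k^2$. The chain rule and $Q\ge k^2$ yield

$$
\mathrm{KL}(P_\omega\|P_0)\le\frac{a_0^2+72a_0^2Q/k^2}{2R^2}\le\frac{37a_0^2Q}{R^2k^2}=\frac{\ln M}{4N}.
$$

By Fano's inequality [21], any guess of a uniformly drawn $\omega$ from $N$ experiments is wrong with probability at least $1-(\frac14\ln M+\ln2)/\ln M\ge1/2$.

*Separation.* Let $\Xi_\omega$ be the law of two inputs $(u,u')$ generated by $G^\omega$ with common noise and independent excitations. Define $\Xi_0$ in the same way for the zero plant. Write $\partial H=H(u)-H(u')$. When the plant is $G^\omega$, the error (3) equals

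$$
\mathcal E_\omega(H)=\tfrac12\int\|\partial H-\partial G^\omega\|^2\,d\Xi_\omega.
$$

For $\omega\ne\omega'$, let $\Xi=\min\{\Xi_0,\Xi_\omega,\Xi_{\omega'}\}$. The measure $\Xi_0-\Xi$ has mass at most $2\tau$. Under $P_0$, the difference $G^\omega-G^{\omega'}$ is centered given $v$. So $\|\partial G^\omega-\partial G^{\omega'}\|^2$ has $\Xi_0$-integral at least $2a_0^2Q$, and it is bounded by $16\bar G^2$. By (19), every $H$ satisfies

$$
\mathcal E_\omega(H)+\mathcal E_{\omega'}(H)\ge\frac14\int\|\partial G^\omega-\partial G^{\omega'}\|^2d\Xi\ge\frac{2a_0^2Q-32\tau\bar G^2}4\ge\frac{a_0^2Q}4.
$$

Thus $\mathcal E_\omega(\tilde G)<a_0^2Q/8$ for at most one $\omega$. Use that index, if it exists, as the guess in Fano's inequality. For some $\omega$, we then have $\mathcal E_\omega(\tilde G)\ge a_0^2Q/8$ with probability at least $1/2$. Since $8\cdot148\le1200$, this is (18). $\square$

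## 6 Conclusions and future work

Closed-loop identification without a noise model does not depend on linearity. With a known controller and Gaussian excitation, identity (5) cancels any exogenous output noise. Under incremental gain bounds and bounded noise, it yields a $1/N$ rate for the incremental error, at a cost polynomial in the horizon and the gains. Applied to ICI models, the estimator keeps their stability certificate and avoids the bias of the indirect criterion. Nonlinearity does add the factor $\gamma^2B^2/\sigma^2$, which in the worst case no estimator can remove beyond logarithms.

Several questions remain open. Criterion (14) is nonconvex and sums over the model class. We have neither shown that it can be optimized efficiently nor tested it numerically. For unstable plants, our bound on a full block is exponential in the block length, and we do not know whether a polynomial bound holds in terms of closed-loop gains alone. Disturbances that enter the plant dynamics nonlinearly fall outside model (1).
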